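# LONG STEPS IN THE VISCOSITY METHOD FOR EQUILIBRIUM PROBLEMS, VARIATIONAL INEQUALITY PROBLEMS AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The viscosity scheme of Shang and Su finds a common solution of an equilibrium problem, a variational inequality for an $\alpha$-inverse-strongly monotone mapping, and a fixed point problem for a mapping $S$. Its step sizes are required to stay below $2\alpha$. We remove this restriction without changing the scheme. For quasi-nonexpansive $S$ with $I-S$ demiclosed at zero, and steps bounded away from zero, strong convergence holds under the remaining original hypotheses whenever the asymptotic constant $\varrho$ of a weighted Hardy inequality is less than $1$. For this class of mappings the threshold is exact: every schedule with $\varrho>1$ admits a counterexample. For nonexpansive $S$, a step of order $m^{1/4}$ may follow $m$ ordinary steps, provided that during those steps the step and resolvent parameters vary slowly and the viscosity weights are small enough. In particular, the steps may be unbounded. The exponent $1/4$ is optimal.

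*AMS Mathematics Subject Classification:* 47H05; 47H09; 47J25.

*Key words and phrases:* Viscosity approximation; long steps; inverse-strongly monotone mapping; equilibrium problem; Hardy inequality.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. A mapping $S:C\to H$ is *nonexpansive* if it is $1$-Lipschitz. It is *quasi-nonexpansive* if its fixed point set $\operatorname{Fix}(S)$ is nonempty and $\|Sx-p\|\le\|x-p\|$ for $x\in C$, $p\in\operatorname{Fix}(S)$. For $\alpha>0$, a mapping $A:C\to H$ is *$\alpha$-inverse-strongly monotone* if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\qquad x,y\in C.$$
The variational inequality for $A$ and the equilibrium problem for $F:C\times C\to\mathbf R$ have the solution sets
$$\begin{aligned}VI(C,A)&=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\},\\ EP(F)&=\{x\in C:F(x,y)\ge0\ \ \forall y\in C\}.\end{aligned}$$
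We seek a point of $\Omega=\operatorname{Fix}(S)\cap VI(C,A)\cap EP(F)$.

Iiduka and Takahashi [11] obtained strong convergence to a point of $\operatorname{Fix}(S)\cap VI(C,A)$ with the iteration
$$x_{n+1}=\alpha_nx_1+(1-\alpha_n)SP_C(x_n-\lambda_nAx_n).$$
Takahashi and Takahashi [17] treated $\operatorname{Fix}(S)\cap EP(F)$ by Moudafi's viscosity method [14]. Shang and Su [16] handled all three problems by the scheme: $x_1\in H$ and
$$\begin{cases}u_n\in C,\quad F(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\forall y\in C,\\ w_n=P_C(u_n-\lambda_nAu_n),\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nSw_n,\end{cases}\tag{1.1}$$
where $f:H\to H$ is a contraction. After finitely many indices are discarded, their control conditions read

(C1) $\alpha_n,\beta_n,\gamma_n\ge0$, $\alpha_n+\beta_n+\gamma_n=1$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(C2) $d\le\beta_n\le1-d$ for some $d>0$;

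(C3) $\inf\lambda_n>0$ and $\inf r_n>0$;

together with
$$\sup\lambda_n<2\alpha,\qquad\lambda_{n+1}-\lambda_n\to0,\qquad r_{n+1}-r_n\to0.\tag{1.2}$$
For nonexpansive $S$, for $F$ satisfying (A1)–(A4) below and for $\Omega\ne\emptyset$, their Theorem 3.1 states that $x_n$ and $u_n$ converge strongly to $z=P_\Omega f(z)$.

The methods of Maingé [13], Saejung and Yotkaew [15], and Aoyama and Kohsaka [2] remove the two difference conditions in (1.2) and admit quasi-nonexpansive mappings. Recent work also treats countable families of problems; see, for example, [18]. The bound $2\alpha$ remains in the arguments of [2, 13, 15] when they are applied to (1.1), because each step without its viscosity term must be quasi-nonexpansive. For constant steps the bound is necessary. Indeed, if $H=C=\mathbf R$, $F=0$, $A=I/\alpha$, $S=-I$, $f\equiv1$ and $\lambda_n=2\alpha$, then $\Omega=\{0\}$ but $x_n\to1$.

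Longer steps are known in other settings. The under-relaxed forward-backward method admits steps below $4\alpha$ [3, 9], but the example shows that this fails once a general $S$ is present. Grimmer [10] and Altschuler and Parrilo [1] use occasional long steps for gradients of convex functions. Combettes and Madariaga [8] use random relaxations that satisfy the classical bound only in expectation. These works suggested our question. We know of no earlier theorem for (1.1), with general $A$ and $S$, that admits prescribed steps with $\limsup\lambda_n>2\alpha$.

To state our condition, put
$$\theta_n=1-\beta_n,\qquad\tau_n=|1-\lambda_n/\alpha|.$$
Thus $0<\lambda_n<2\alpha$ means $\tau_n<1$. Given $N$ and real numbers $v_N,v_{N+1},\dots$, form the running means
$$t_N=0,\qquad t_{n+1}=\beta_nt_n+\theta_nv_n.\tag{1.3}$$
Let $\varrho_N\in[0,\infty]$ be the best constant in the weighted Hardy inequality
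$$\sum_{n=N}^M\theta_n\tau_n^2t_n^2\le\varrho_N^2\sum_{n=N}^M\theta_nv_n^2\qquad\text{for all }M\ge N\text{ and all }\{v_n\}.\tag{1.4}$$
The sequence $\{\varrho_N\}$ is nonincreasing, and we set $\varrho=\lim_N\varrho_N$.

Theorem 3.1 replaces both conditions on $\lambda_n$ in (1.2) by $\varrho<1$. Theorem 3.2 shows that this threshold is exact for quasi-nonexpansive mappings. Theorem 3.3 shows that nonexpansive mappings tolerate still longer isolated steps, and Theorem 3.4 shows that the order of those steps is optimal. Each of Theorems 3.1 and 3.3 contains the theorem of Shang and Su. Section 4 gives explicit schedules. We claim no gain in speed, and for nonexpansive $S$ we do not characterize all convergent schedules.

## 2. Preliminaries

We use the identity
$$\|(1-\theta)x+\theta y\|^2=(1-\theta)\|x\|^2+\theta\|y\|^2-\theta(1-\theta)\|x-y\|^2\tag{2.1}$$
and the following standard facts [4].

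The mapping $T=P_C$ is firmly nonexpansive, that is,
$$\|Tx-Ty\|^2\le\|x-y\|^2-\|(I-T)x-(I-T)y\|^2.$$
For every $\lambda>0$ we have $VI(C,A)=\operatorname{Fix}(P_C(I-\lambda A))$ and
$$\|(I-\lambda A)x-(I-\lambda A)y\|^2\le\|x-y\|^2-\lambda(2\alpha-\lambda)\|Ax-Ay\|^2.\tag{2.2}$$
If $w=P_C(u-\lambda Au)$, then $u-\lambda Au-w$ is normal to $C$ at $w$. Hence
$$w=P_C\bigl(w+\tfrac\mu\lambda(u-w)-\mu Au\bigr)\qquad\text{for all }\mu>0.\tag{2.3}$$

The fixed point set of a quasi-nonexpansive mapping $S:C\to H$ is closed and convex. We call $I-S$ *demiclosed at zero* if $x_j\rightharpoonup x$ and $x_j-Sx_j\to0$ imply $Sx=x$. By Browder's principle, this holds whenever $S$ is nonexpansive.

The bifunction $F$ is subject to the usual conditions:

(A1) $F(x,x)=0$ for $x\in C$;

(A2) $F(x,y)+F(y,x)\le0$ for $x,y\in C$;

(A3) $\limsup_{t\downarrow0}F(x+t(x'-x),y)\le F(x,y)$ for $x,x',y\in C$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous for $x\in C$.

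**Lemma 2.1** [5, 7]. *Assume (A1)–(A4). For $r>0$ and $x\in H$ there is exactly one $T_rx\in C$ with*
$$F(T_rx,y)+\tfrac1r\langle y-T_rx,T_rx-x\rangle\ge0\qquad\forall y\in C.$$
*The mapping $T_r$ is firmly nonexpansive, and $\operatorname{Fix}(T_r)=EP(F)$.*

By the definition, $u=T_rx$ implies $u=T_s(u+\frac sr(x-u))$ for every $s>0$. Consequently
$$\|T_sx-u\|\le|1-s/r|\,\|x-u\|,\qquad\|T_1u-u\|\le\|x-u\|/r.\tag{2.4}$$

**Lemma 2.2.** *If $s_{n+1}\le(1-\pi_n)s_n+\pi_n\ell$ for large $n$, where $\pi_n\in[0,1]$ and $\sum\pi_n=\infty$, then $\limsup s_n\le\ell$.*

*Proof.* Iterate $(s_{n+1}-\ell)^+\le(1-\pi_n)(s_n-\ell)^+$. □

Assume (C2). For the means (1.3), convexity gives $t_{n+1}^2\le\beta_nt_n^2+\theta_nv_n^2$. Summing,
$$\sum_{n=N}^M\theta_nt_n^2\le\sum_{n=N}^M\theta_nv_n^2.\tag{2.5}$$
Thus $\varrho\le\limsup\tau_n$. By (2.5) and Minkowski's inequality, adding a null sequence to $\{\lambda_n\}$ does not change $\varrho$. Testing (1.4) with a single nonzero term $v_{n-1}$ gives $\tau_n\le\varrho_N/d$ for $n>N$. So $\{\lambda_n\}$ is bounded if $\varrho<\infty$.

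The condition $\varrho<1$ is a small-gain condition in the sense of Zames [20]. The next proof uses the "required supply" construction of Willems [19]. For related uses of control theory in optimization, see [12].

**Lemma 2.3.** *Assume (C2) and $\varrho<1$. There are $c\in(0,1)$ and numbers $p_n$ with $c\le1+p_n\le1/d$ such that, for all large $n$ and all real $t,t'$,*
$$p_{n+1}t'^2-p_nt^2\le\theta_n(1-\tau_n^2)t^2+(1-c)\frac{\beta_n}{\theta_n}(t'-t)^2-ct^2.\tag{2.6}$$

*Proof.* Fix $N$ with $\varrho_N<1$. Put $\eta=(1-\varrho_N^2)/2$ and
$$\psi_n(t,v)=\theta_n\bigl((1-\eta)v^2-(\tau_n^2+\eta)t^2\bigr).$$
By (1.4) and (2.5), $\sum_{j=N}^{n-1}\psi_j(t_j,v_j)\ge0$ along every solution of (1.3). For $n>N$, the infimum of this sum over solutions with $t_n=t$ equals $P_nt^2$ for some $P_n\ge0$, by homogeneity. Using only $v_{n-1}$ gives $P_n\le1/d$. Extending a solution by one step gives
$$P_{n+1}(\beta_nt+\theta_nv)^2\le P_nt^2+\psi_n(t,v).$$
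The choice $t=1$, $v=0$ shows that $P_n\ge\eta d$.

Set $p_n=P_n-1$ and write $t'=\beta_nt+\theta_nv$. By (2.1), $\theta_nv^2=t'^2-\beta_nt^2+\beta_n\theta_n(v-t)^2$. Therefore
$$p_{n+1}t'^2-p_nt^2\le\theta_n(1-\tau_n^2)t^2+\beta_n\theta_n(v-t)^2-\eta\theta_n(v^2+t^2).$$
Since $3(v^2+t^2)\ge(v-t)^2+t^2$ and $v-t=(t'-t)/\theta_n$, we obtain (2.6) with $c=\eta d/3$. □

The next lemma is the source of the exponent $1/4$. Its first step is a local counterpart of the residual bounds for inexact Mann iterations in [6].

**Lemma 2.4.** *Let $\kappa>0$, and let $W,G:H\to H$ satisfy*
$$\|Wx-Wy\|^2\le\|x-y\|^2-\kappa\|Gx-Gy\|^2,\qquad x,y\in H.\tag{2.7}$$
*Put $R=I-W$ and let $m\ge1$. Suppose that $x_{n+1}=x_n-\theta_nRx_n+\varepsilon_n$ for $0\le n<m$, where $\theta_n\in[d,1-d]$ and $\|\varepsilon_n\|\le\varepsilon$. Then*
$$\|Gx_m\|^2\le\frac{K_1D}{\sqrt m},\qquad D=\sum_{n=0}^{m-1}\bigl(\|Rx_n\|^2+\|Gx_n\|^2\bigr)+m^2\varepsilon^2,$$
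*where $K_1$ depends only on $d$ and $\kappa$.*

*Proof.* Here $K$ denotes constants depending only on $d$. Fix an integer $j$ with $m/2\le j\le m$. For $1\le h\le j$ put
$$M_h=\Bigl(\frac1h\sum_{n=j-h}^{j-1}\|Rx_n\|^2\Bigr)^{1/2}.$$
Suppose $2h\le j$, and define $x'_{j-2h}=x_{j-2h}$ and $x'_{n+1}=x'_n-\theta_nRx'_n$. Nonexpansiveness gives $\|x_n-x'_n\|\le2h\varepsilon$ for $j-2h\le n\le j$. By (2.1) and the inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$,
$$\|x_{n+1}-x'_{n+1}\|^2\le\|x_n-x'_n\|^2-d^2\|Rx_n-Rx'_n\|^2+4h\varepsilon^2.$$
Hence $\sum_{n=j-2h}^{j-1}\|Rx_n-Rx'_n\|^2\le8h^2\varepsilon^2/d^2$. Moreover,
$$\|Rx'_{n+1}\|\le\|x'_{n+1}-Wx'_n\|+\|x'_n-x'_{n+1}\|=\|Rx'_n\|.$$
So the quadratic mean of $\|Rx'_n\|$ over $[j-h,j)$ is at most that over $[j-2h,j)$. Minkowski's inequality now yields
$$M_h\le M_{2h}+5\sqrt h\,\varepsilon/d.$$
Apply this for $h=1,2,4,\dots$, until $2h$ is the largest power of two not exceeding $j$. We get
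$$\|Rx_{j-1}\|=M_1\le\sqrt{2D/j}+K\sqrt m\,\varepsilon\le K\sqrt{D/m}.$$
Therefore $\|x_j-x_{j-1}\|\le K\sqrt{D/m}$ for all these $j$. Since $R$ is $2$-Lipschitz, also $\|Rx_m\|\le K\sqrt{D/m}$.

Now let $h=\lceil\sqrt m/2\rceil$. Some $n\in[m-h,m)$ has $\|Gx_n\|^2\le D/h\le2D/\sqrt m$. As $n+1\ge m/2$, the preceding bounds give $\|x_m-x_n\|\le K\sqrt D$. Then (2.7) implies
$$\kappa\|Gx_m-Gx_n\|^2\le2\|x_m-x_n\|\,\|Rx_m-Rx_n\|\le KD/\sqrt m,$$
and the assertion follows. □

We refer to the following as the *standing assumptions*:

- $F$ satisfies (A1)–(A4), and $A:C\to H$ is $\alpha$-inverse-strongly monotone;
- $S:C\to H$ is quasi-nonexpansive, $I-S$ is demiclosed at zero, and $\Omega\ne\emptyset$;
- $f:H\to H$ is $(1-\nu)$-Lipschitz for some $\nu\in(0,1]$;
- (C1)–(C3) hold.

Then $\Omega$ is closed and convex, so $P_\Omega f$ has a unique fixed point $z$. For the sequences (1.1), put
$$y_n=\beta_nx_n+\theta_nSw_n,\qquad h_n=f(x_n)-Sw_n,\qquad e_n=\|x_n-z\|^2,\qquad\xi_n=\alpha\|Au_n-Az\|,$$
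$$q_n=\bigl(\xi_n^2+\|x_n-u_n\|^2+\|u_n-w_n\|^2+\|x_n-Sw_n\|^2\bigr)^{1/2}.$$
We have $x_{n+1}=y_n+\alpha_nh_n$ and
$$\xi_n\le\|u_n-z\|\le\sqrt{e_n},\qquad\|h_n\|\le\|f(z)-z\|+2\sqrt{e_n}+q_n.\tag{2.8}$$

Let $\phi_n=\|u_n-w_n-\lambda_n(Au_n-Az)\|$. Firm nonexpansiveness of $T_{r_n}$ and $P_C$, together with (2.2), gives
$$\|w_n-z\|^2\le e_n-\|x_n-u_n\|^2-(1-\tau_n^2)\xi_n^2-\phi_n^2.$$
Hence, by (2.1), for any size of $\lambda_n$,
$$\|y_n-z\|^2\le e_n-\theta_n(1-\tau_n^2)\xi_n^2-\beta_n\theta_n\|x_n-Sw_n\|^2-\theta_n\bigl(\|x_n-u_n\|^2+\phi_n^2\bigr).\tag{2.9}$$
Also,
$$\|u_n-w_n\|^2\le2\phi_n^2+2(\lambda_n/\alpha)^2\xi_n^2.\tag{2.10}$$

Call $\ell>0$ *admissible* if there is a constant $K_\ell$ such that, for all large $n$,
$$e_{n+1}\le\|y_n-z\|^2+\nu\alpha_n(\ell-e_n)+K_\ell\alpha_nq_n^2.\tag{2.11}$$
The last lemma is a variant of the demiclosedness argument used in [13, 15].

**Lemma 2.5.** *Under the standing assumptions, some $\ell$ is admissible. If $\{x_n\}$ is bounded, every $\ell>0$ is admissible.*

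*Proof.* We have $e_{n+1}=\|y_n-z\|^2+2\alpha_n\langle h_n,y_n-z\rangle+\alpha_n^2\|h_n\|^2$ and
$$\begin{aligned}\langle h_n,y_n-z\rangle&=\langle f(x_n)-x_n,x_n-z\rangle+\langle x_n-Sw_n,x_n-z\rangle+\langle h_n,y_n-x_n\rangle\\&\le-\nu e_n+\langle f(z)-z,x_n-z\rangle+q_n\bigl(\sqrt{e_n}+\|h_n\|\bigr).\end{aligned}$$
Fix $\eta>0$. By (2.8), Young's inequality and $\alpha_n\to0$, there is $K$ such that, for large $n$,
$$e_{n+1}\le\|y_n-z\|^2+\alpha_n\Bigl(-\tfrac32\nu e_n+2\langle f(z)-z,x_n-z\rangle+\eta+Kq_n^2\Bigr).$$
The first assertion follows from $2\langle f(z)-z,x_n-z\rangle\le\frac\nu2e_n+\frac2\nu\|f(z)-z\|^2$.

Suppose that $\{x_n\}$ is bounded. Since $\eta$ is arbitrary, it suffices to find $K'$ with
$$\langle f(z)-z,x_n-z\rangle\le\eta+K'q_n^2\qquad\text{for all }n.$$
If there is none, we can choose indices $n_j$ with $q_{n_j}\to0$, $x_{n_j}\rightharpoonup x$ and $\langle f(z)-z,x-z\rangle\ge\eta$. Along these indices, $u_n\rightharpoonup x$, $w_n\rightharpoonup x$ and $w_n-Sw_n\to0$. By (2.4) and (C3), $u_n-T_1u_n\to0$. By (2.3) and (C3),
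$$\|w_n-P_C(w_n-\alpha Aw_n)\|\le(1+\alpha/\lambda_n)\|u_n-w_n\|\to0.$$
Demiclosedness gives $x\in\Omega$. Since $z=P_\Omega f(z)$, we get $\langle f(z)-z,x-z\rangle\le0$, a contradiction. □

## 3. Main results

We first treat quasi-nonexpansive mappings. A long step may increase $e_n$, so the proof uses the corrected quantity $e_n+p_n\xi_n^2$.

**Theorem 3.1.** *Under the standing assumptions, suppose that $r_{n+1}-r_n\to0$ and $\varrho<1$. Then the sequences $\{x_n\}$ and $\{u_n\}$ generated by (1.1) converge strongly to $z=P_\Omega f(z)$.*

*Proof.* Take $c$ and $p_n$ from Lemma 2.3, and put $\Phi_n=e_n+p_n\xi_n^2$. By (2.8),
$$ce_n\le\Phi_n\le e_n/d.\tag{3.1}$$
Let $\delta_n=|1-r_{n+1}/r_n|$, so that $\delta_n\to0$. Since $\alpha A$ is nonexpansive, (2.4) gives
$$|\xi_{n+1}-\xi_n|\le\|u_{n+1}-u_n\|\le\theta_n\|x_n-Sw_n\|+\alpha_n\|h_n\|+\delta_nq_n.$$
Apply (2.6) with $t=\xi_n$ and $t'=\xi_{n+1}$. Using (2.8) and $(1-c)(s+s')^2\le(1-c^2)s^2+s'^2/c$, we find a constant $K$ such that
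$$\begin{aligned}p_{n+1}\xi_{n+1}^2-p_n\xi_n^2\le{}&\theta_n(1-\tau_n^2)\xi_n^2-c\xi_n^2+(1-c^2)\beta_n\theta_n\|x_n-Sw_n\|^2\\&+K\alpha_n^2(1+e_n)+o(1)q_n^2.\end{aligned}$$

Let $\ell$ be admissible. Add this inequality to (2.9) and (2.11). The terms containing $\tau_n$ cancel, and we obtain
$$\begin{aligned}\Phi_{n+1}\le{}&\Phi_n-\Bigl[c\xi_n^2+c^2d^2\|x_n-Sw_n\|^2+d\|x_n-u_n\|^2+d\phi_n^2\Bigr]\\&+\nu\alpha_n(\ell-e_n)+K\alpha_n^2(1+e_n)+o(1)q_n^2.\end{aligned}$$
The sequence $\{\lambda_n\}$ is bounded because $\varrho<\infty$. By (2.10), the bracket is therefore at least a fixed positive multiple of $q_n^2$, and it absorbs the last term. For large $n$ we also have $K\alpha_n(1+e_n)\le\nu(\ell+e_n/2)$. Hence
$$\Phi_{n+1}\le\Phi_n+\nu\alpha_n(2\ell-e_n/2)\le\Bigl(1-\frac{\nu d}2\alpha_n\Bigr)\Phi_n+2\nu\ell\alpha_n.$$
Lemma 2.2 yields $\limsup\Phi_n\le4\ell/d$.

Since some $\ell$ is admissible, (3.1) shows that $\{x_n\}$ is bounded. By Lemma 2.5, every $\ell>0$ is then admissible. Thus $x_n\to z$, and $u_n\to z$ by (2.8). □

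The threshold $1$ cannot be raised for any schedule.

**Theorem 3.2.** *Let $\{\beta_n\}$ satisfy (C2), and let $\inf\lambda_n>0$. Take $H=C=\mathbf R^2$, $F=0$, $f=0$ and $A(s,t)=(0,t/\alpha)$.*

(i) *If $\varrho>1$, there are positive $\alpha_n,\gamma_n$ satisfying (C1) and a continuous quasi-nonexpansive $S$ with $\Omega=\{0\}$ such that (1.1), started at $(1,0)$, gives $\|x_n\|\to\infty$.*

(ii) *If $\varrho=1$, the same holds after $\{\lambda_n\}$ is replaced by a suitable $\{\lambda_n'\}$ with $\inf\lambda'_n>0$ and $\lambda'_n-\lambda_n\to0$.*

*Proof.* Let $0<Q<\varrho^2$ and $N\ge1$. Since $\varrho_N\ge\varrho$, some finite solution of (1.3) satisfies
$$\sum\theta_n\tau_n^2t_n^2>Q\sum\theta_nv_n^2.$$
Continue it with $v_n=0$, so that $t_n$ decays geometrically, and end it with one term $v_n=-\beta_nt_n/\theta_n$. If this is done late enough, the strict inequality persists. The solution now ends at $0$.

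Put $g_j=g/\sqrt j$, where $g\in(0,1/2)$. In case (i), require $(1-g)\varrho^2>1$ and put $Q_j=1/(1-g_j)$. In case (ii), require $g\alpha<\inf\lambda_n$ and put $Q_j=1-g_j$. Applying the preceding observation successively with $Q=Q_j$, we partition the indices into blocks $[N_j,N_{j+1})$, with $N_1=1$.

In case (ii), define $\lambda'_n=(\lambda_n-g_j\alpha)/(1-g_j)$ on the $j$th block. This divides $\tau_n$ by $1-g_j$. Moreover $\inf\lambda'_n>0$, and $\lambda'_n-\lambda_n\to0$ because $\{\lambda_n\}$ is bounded. We now drop the primes. In both cases, after scaling, the $j$th block carries a solution with
$$t_{N_j}=t_{N_{j+1}}=0,\qquad\sum\theta_n\tau_n^2t_n^2=1,\qquad\sum\theta_nv_n^2\le1-g_j.\tag{3.2}$$

Let $c>0$ be small, depending only on $d$. On the $j$th block put
$$\varepsilon=cg_j,\qquad\alpha_n=\frac{\varepsilon^2}{N_{j+1}-N_j},\qquad\gamma_n=\theta_n-\alpha_n,\qquad\Delta_n=\tau_n^2t_n^2-\frac{\theta_n^2}{\gamma_n^2}v_n^2.$$
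The sum of $\alpha_n$ over this block is $c^2g^2/j$, so (C1) holds. For small $c$ we have $\alpha_n\le d/2$, and then $\sum|\Delta_n|\le5/d$ on each block.

Suppose that $x_{N_j}=(Y,0)$ with $Y>0$. Starting from $\sigma_{N_j}=1$, define on this block
$$x_n=Y(\sigma_n,\sqrt\varepsilon\,t_n),\qquad s_n=Y\Bigl(\sqrt{\sigma_n^2+\varepsilon\Delta_n}-\zeta_n,\ \sqrt\varepsilon\,\frac{\theta_n}{\gamma_n}v_n\Bigr),$$
$$\sigma_{n+1}=\beta_n\sigma_n+\gamma_n\Bigl(\sqrt{\sigma_n^2+\varepsilon\Delta_n}-\zeta_n\Bigr).$$
Here $\zeta_n\in(0,\alpha_n)$ is chosen so that $Y\sigma_{n+1}$ differs from the first coordinates of $x_1,\dots,x_n$. Then $x_{n+1}=\beta_nx_n+\gamma_ns_n$.

As long as $\sigma_n\in[1/2,2]$, Taylor's formula gives
$$\sigma_{n+1}-\sigma_n=\frac{\varepsilon\gamma_n\Delta_n}{2\sigma_n}+O(\varepsilon^2\Delta_n^2+\alpha_n).$$
All implied constants here depend only on $d$. By induction, $\sigma_n=1+O(\varepsilon)$ throughout the block, so the construction is well defined for small $c$. By (3.2), $\sum\gamma_n\Delta_n\ge g_j-O(\varepsilon^2)$. Thus the block ends at $x_{N_{j+1}}=(Y',0)$, where, for small $c$,
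$$\frac{Y'}Y\ge1+\frac{\varepsilon g_j}2-O(\varepsilon^2)\ge1+\frac{cg^2}{4j}.$$
Hence the first coordinate of $x_n$ tends to infinity.

The points $w_n=x_n-\lambda_nAx_n$ have the same first coordinates as the $x_n$. So they are distinct and tend to infinity. Also,
$$\|s_n\|^2<Y^2(\sigma_n^2+\varepsilon\tau_n^2t_n^2)=\|w_n\|^2.$$
Choose disjoint closed discs centered at the $w_n$, of radii at most $1$, such that $\|w\|>\|s_n\|$ on the $n$th disc. Let $\chi_n:\mathbf R^2\to[0,1]$ be continuous and supported in that disc, with $\chi_n(w_n)=1$. The locally finite sum $Sw=\sum_n\chi_n(w)s_n$ is continuous, $S0=0$, and $\|Sw\|<\|w\|$ for $w\ne0$. Since $Sw_n=s_n$, the sequence $\{x_n\}$ is generated by (1.1). □

In the plane, continuity of $S$ implies that $I-S$ is demiclosed. Thus, in the setting of Theorem 3.1, $\varrho<1$ is necessary and sufficient for convergence to hold for all data and all weights satisfying (C1), and to persist under null perturbations of $\{\lambda_n\}$ that respect (C3).

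For nonexpansive $S$, even schedules with $\varrho=\infty$ can converge.

**Theorem 3.3.** *Let $0<a\le b<2\alpha$. There is $c_*>0$, depending only on $\alpha,a,b,d$, with the following property. Under the standing assumptions, let $S$ be nonexpansive. Let $0=n_0<n_1<n_2<\cdots$ be a finite or infinite sequence such that $\lambda_n\in[a,b]$ for $n\notin\{n_k\}$. Choose integers $1\le m_k<n_k-n_{k-1}$ and put $I_k=\{n_k-m_k,\dots,n_k-1\}$. Suppose that*

(L1) $a\le\lambda_{n_k}\le c_*m_k^{1/4}$;

(L2) $m_k\omega_k\to0$, *where* $\omega_k=\max_{n\in I_k}\bigl(|\lambda_n-\lambda_{n_k-1}|+|r_n-r_{n_k}|\bigr)$;

(L3) $\bigl(m_k\max_{n\in I_k}\alpha_n\bigr)^2\le\eta_k\sum_{n\in I_k}\alpha_n$ *for some* $\eta_k\to0$.

*Then $\{x_n\}$ and $\{u_n\}$ converge strongly to $z=P_\Omega f(z)$. If $\{n_k\}$ is finite, (L1)–(L3) are not needed.*

*Proof.* By (2.9) and (2.10), there are $c_0,K_0>0$, depending only on $\alpha,a,b,d$, such that
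$$\|y_n-z\|^2\le e_n-2c_0q_n^2+E_n,$$
where $E_n=K_0\lambda_n^2\xi_n^2$ for $n\in\{n_k\}$ and $E_n=0$ otherwise. Let $\ell$ be admissible. For large $n$, (2.11) gives
$$e_{n+1}-\ell\le(1-\nu\alpha_n)(e_n-\ell)-c_0q_n^2+E_n.\tag{3.3}$$

We first show that the decrease accumulated on $I_k$ compensates for $E_{n_k}$. Fix a large $k$ and write
$$N=n_k,\qquad J=N-m_k,\qquad D_k=\sum_{n\in I_k}q_n^2,\qquad s_k=\sum_{n\in I_k}\alpha_n.$$
By (3.3),
$$e_n\le\max\{e_J,\ell\},\qquad J\le n\le N.\tag{3.4}$$
Define
$$W=SP_C(I-\lambda_{N-1}A)T_{r_N},\qquad Gx=\alpha(AT_{r_N}x-Az).$$
Since $S$ is nonexpansive, (2.2) shows that (2.7) holds with $\kappa=a(2\alpha-b)/\alpha^2$. Also $\|Gx_N\|=\xi_N$. By (2.3), (2.4) and (C3), there is $K$, independent of $k$, with
$$\|T_{r_N}x_n-u_n\|+\|Wx_n-Sw_n\|\le K\omega_kq_n,\qquad n\in I_k.$$
For large $k$ it follows that $\|x_n-Wx_n\|^2+\|Gx_n\|^2\le8q_n^2$ on $I_k$. On these indices,
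$$x_{n+1}=x_n-\theta_n(x_n-Wx_n)+\varepsilon_n,\qquad\varepsilon_n=\theta_n(Sw_n-Wx_n)+\alpha_nh_n.$$
There $\lambda_n\le b$, so $\|Sw_n-z\|\le\sqrt{e_n}$ and $\|h_n\|\le\|f(z)-z\|+2\sqrt{e_n}$. Thus (L2), (L3) and (3.4) give
$$m_k^2\max_{n\in I_k}\|\varepsilon_n\|^2\le o(1)\bigl(D_k+s_k(1+\ell+e_J)\bigr).$$
Lemma 2.4 now yields
$$\xi_N^2\le K_1m_k^{-1/2}\bigl(9D_k+o(1)s_k(1+\ell+e_J)\bigr).$$
Set $c_*^2=c_0/(18K_0K_1)$. By (L1),
$$E_N\le\tfrac12c_0D_k+o(1)s_k(1+\ell+e_J).\tag{3.5}$$

Next we treat the steps $J,\dots,N$ as a single step. Put $\Pi_k=\prod_{n=J}^N(1-\nu\alpha_n)$. By (L3), $s_k^2\le\eta_ks_k$, so $s_k\to0$. For large $k$, therefore,
$$\Pi_k\ge\tfrac12,\qquad1-\Pi_k\ge\frac\nu2\sum_{n=J}^N\alpha_n.\tag{3.6}$$
Iterating (3.3) and using (3.5) and (3.6), we get
$$\begin{aligned}e_{N+1}-\ell&\le\Pi_k(e_J-\ell)-\tfrac12c_0D_k+E_N\\&\le\Pi_k(e_J-\ell)+(1-\Pi_k)(\ell+e_J/2)\end{aligned}$$
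for large $k$. Equivalently,
$$e_{N+1}\le(1-\pi)e_J+4\ell\pi,\qquad\pi=(1-\Pi_k)/2.$$

Every late step outside these disjoint groups satisfies an inequality of the same form with $\pi=\nu\alpha_n$. By (3.6) and (C1), the sum of all these numbers $\pi$ diverges. Lemma 2.2 and (3.4) give $\limsup e_n\le4\ell$. If $\{n_k\}$ is finite, this follows directly from (3.3).

By Lemma 2.5, we conclude first that $\{x_n\}$ is bounded and then that $e_n\to0$. Finally $u_n\to z$ by (2.8). □

**Theorem 3.4.** *Let $m\ge1$ and $\beta_n=\beta\in(0,1)$. Assume (C1) with all $\gamma_n>0$. Suppose that the steps are positive and that*
$$\lambda_n\ge\frac{4\alpha}{1-\beta}\,m^{1/4}\qquad\text{whenever }m+1\text{ divides }n.$$
*Then, with $H=C=\mathbf R^{m+1}$, $F=0$ and $f=0$, there are an $\alpha$-inverse-strongly monotone $A$, a nonexpansive $S$ and a starting point such that $0\in\Omega$ and $\{x_n\}$ is unbounded.*

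*Proof.* Put $\theta=1-\beta$. Write vectors as $x=(x(0),\dots,x(m))$, with the convention $x(m+1)=0$. Let
$$B=\{i\in\{0,\dots,m\}:|i-\theta m|\le\sqrt m\},\qquad\chi=|B|^{-1/2}\mathbf 1_B.$$
Then $\|\chi\|=1$ and $|B|\le3\sqrt m$. By Chebyshev's inequality, $B$ has probability at least $3/4$ for the binomial law with parameters $m$ and $\theta$. Hence
$$\sum_{i=0}^m\binom mi\theta^i\beta^{m-i}\chi(i)\ge\frac{\sqrt3}4m^{-1/4}.\tag{3.7}$$

Define
$$Ax=(x(0)/\alpha,0,\dots,0),\qquad(Sw)(i)=\max\{w(i+1),\ |w(0)|\chi(i)\}.$$
Then $A$ is $\alpha$-inverse-strongly monotone and $0\in\Omega$. Summing the inequalities
$$|(Sw)(i)-(Sw')(i)|^2\le|w(i+1)-w'(i+1)|^2+|w(0)-w'(0)|^2\chi(i)^2$$
shows that $S$ is nonexpansive.

Start at $x_1=(1,0,\dots,0)$. All iterates have nonnegative coordinates, and $x_n(0)>0$. We have $|w_n(0)|=\tau_nx_n(0)$ and $w_n(i)=x_n(i)$ for $i\ge1$. Therefore
$$x_{n+1}(i)\ge\gamma_n\tau_nx_n(0)\chi(i),\qquad x_{n+1}(i)\ge\frac{\gamma_n}\theta\bigl(\beta x_n(i)+\theta x_n(i+1)\bigr).$$
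Let $m+1$ divide $N$, so that $\theta\tau_N\ge3m^{1/4}$. Use the first inequality at $n=N$ and the second at the next $m$ indices. By (3.7),
$$x_{N+m+1}(0)\ge\frac{3\sqrt3}4\Bigl(\prod_{n=N}^{N+m}\frac{\gamma_n}\theta\Bigr)x_N(0).$$
The product tends to $1$ and $3\sqrt3/4>1$. Hence $x_N(0)\to\infty$ along these $N$. □

If the remaining steps equal $\alpha$ and $r_n$ is constant, this example satisfies (L2) and (L3) with $m_k=m$. So (L1) is optimal up to the value of $c_*$.

## 4. Applications

The first consequence says that the classical inequality $\lambda_n(2\alpha-\lambda_n)>0$ is needed only in the mean.

**Corollary 4.1.** *Put $\pi_{j,n}=\theta_n\prod_{i=j}^{n-1}\beta_i$ for $n\ge j$. Theorem 3.1 remains valid if $\varrho<1$ is replaced by*
$$\liminf_{j\to\infty}\sum_{n\ge j}\pi_{j,n}\,\lambda_n(2\alpha-\lambda_n)>0.\tag{4.1}$$

*Proof.* Since $\sum_{n\ge j}\pi_{j,n}=1$, condition (4.1) says that $\limsup_j\sum_{n\ge j}\pi_{j,n}\tau_n^2<1$. Convexity in (1.3) gives $\theta_nt_n^2\le\sum_{j=N}^{n-1}\pi_{j+1,n}\theta_jv_j^2$. Multiplying by $\tau_n^2$ and summing, we obtain $\varrho_N^2\le\sup_{j>N}\sum_{n\ge j}\pi_{j,n}\tau_n^2$. Thus $\varrho<1$. □

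**Corollary 4.2.** *Let $\{\lambda_n\}$ be positive with period $p$, let $\beta_n=\beta\in(0,1)$, and put $\Gamma=\sum_{n=1}^p\lambda_n(2\alpha-\lambda_n)$.*

(i) *If $\Gamma>0$, then $\varrho<1$ for all $\beta$ sufficiently close to $1$.*

(ii) *If $\Gamma<0$, then for every $\beta$ and all weights satisfying (C1) there is a problem in the plane, with $S$ nonexpansive and $\Omega=\{0\}$, for which (1.1) has an unbounded run.*

*Proof.* (i) The sum in (4.1) is periodic in $j$ and tends to $\Gamma/p$ as $\beta\to1$.

(ii) Take $H=C=\mathbf C$, $F=0$, $f=0$, $Sw=|w|$ and $Ax=\zeta x$, where $\zeta\ne0$ and $\operatorname{Re}\zeta=\alpha|\zeta|^2$. For $x_1=1$,
$$x_{n+1}=\Bigl(\beta+\gamma_n\sqrt{1-\lambda_n(2\alpha-\lambda_n)|\zeta|^2}\Bigr)x_n.$$
The product of these factors over a period converges to $1-\frac12(1-\beta)\Gamma|\zeta|^2+O(|\zeta|^4)$. This exceeds $1$ for small $\zeta$. □

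For example, one step equal to $\alpha$ followed by $p-1$ steps equal to $(2+\frac1{3p})\alpha$ gives $\Gamma>0$. Thus, for suitable $\beta$, the proportion of steps beyond $2\alpha$ can be arbitrarily close to $1$.

**Corollary 4.3.** *Let $\beta_n=\beta\in(0,1)$. Let $\lambda_n=\Lambda>\alpha$ when $p$ divides $n$, and $\lambda_n=\alpha$ otherwise. Put*
$$\Lambda_p=\alpha\left(1+\sqrt{\frac{(1+\beta)(1-\beta^p)}{(1-\beta)(1+\beta^p)}}\right).$$
*Then $\varrho=(\Lambda-\alpha)/(\Lambda_p-\alpha)$. Hence the step condition of Theorem 3.1 holds for $\Lambda<\Lambda_p$, and Theorem 3.2(i) applies for $\Lambda>\Lambda_p$.*

*Proof.* Let $p$ divide $N$. The numbers $X_k=t_{N+kp}$ satisfy
$$X_{k+1}=\beta^pX_k+(1-\beta^p)V_k,\qquad V_k=\frac{1-\beta}{1-\beta^p}\sum_{i=0}^{p-1}\beta^{p-1-i}v_{N+kp+i}.$$
As in (2.5), $\sum_{k\le M}X_k^2\le\sum_{k<M}V_k^2$. The Cauchy–Schwarz inequality gives
$$V_k^2\le\frac{\alpha^2}{(\Lambda_p-\alpha)^2}\sum_{i=0}^{p-1}v_{N+kp+i}^2.$$
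So $\varrho_N\le(\Lambda-\alpha)/(\Lambda_p-\alpha)$. For $v_{N+kp+i}=\beta^{p-1-i}$, the Cauchy–Schwarz inequality is an equality, $V_k$ is constant and $X_k\to V_0$. This gives the reverse inequality. □

The classical bound is $\Lambda_1=2\alpha$. For $p\ge2$ we have $\Lambda_p>2\alpha$ for every $\beta$, and $\Lambda_p\to(1+\sqrt p)\alpha$ as $\beta\to1$.

**Remark 4.4.** Take any data and parameters satisfying the theorem of Shang and Su, with $\lambda_n\in[a,b]$, and fix $m$. On any set of indices with gaps greater than $m$, the steps may be replaced by arbitrary numbers in $[a,c_*m^{1/4}]$ without affecting the conclusion. Indeed, (L2) and (L3) hold with $m_k=m$ by (1.2) and (C1).

**Remark 4.5.** For unbounded steps, let $S$ be nonexpansive, $\alpha_n=d/n$ and $r_n=r$, and fix an integer $p\ge2$. For all large $k$ put
$$n_k=k^p,\qquad m_k=k^{p-1},\qquad\lambda_{n_k}=c_*\,n_k^{(1-1/p)/4},$$
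and let every other step equal $\alpha$. Then $\omega_k=0$, and both $m_k\max_{I_k}\alpha_n$ and $\sum_{I_k}\alpha_n$ are asymptotic to $d/k$. So Theorem 3.3 applies, and (1.1) converges strongly although $\limsup\lambda_n=\infty$.
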